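# Max-Cover in Parallel: Lower Bounds for PRAMs and Small-Memory Map-Reduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Kumar, and Tomkins showed that Max-k-Cover can be approximated within $1-1/e-\epsilon$ in polylogarithmically many Map-Reduce steps, by machines with only logarithmic memory. We ask whether so many steps are needed.

We prove unconditionally that finding any constant-factor approximate solution on instances of size $N$ takes $\Omega(\sqrt{\log N}/(\log\log N)^{3/2})$ steps in two models. One is the randomized CRCW PRAM with quasi-polynomially many processors. The other is Map-Reduce with polylogarithmic memory and reducers that are insensitive to order and to duplicates. The hard sets have constant size. In terms of their maximum degree $\Delta$, the bound is $\Omega(\log\Delta/(\log\log\Delta)^2)$, while $O(\log\Delta)$ steps suffice for sets of constant size.

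If reducers may also compute exact sums, a constant number of steps remains impossible unless $\mathrm{NC}^1$ has constant-depth threshold circuits of quasi-polynomial size. A quantitative form of that assumption gives a bound of $(\log N)^{1/2-o(1)}$.

**Keywords.** Maximum cover, Map-Reduce, PRAM, Lower bounds

## 1. INTRODUCTION

Suppose a health agency wants to open $k$ clinics within reach of as many households as possible, and its records are spread over a cluster of small machines. Every pass over the records is expensive. The agency would settle for one percent of the optimal coverage if it could then finish in a fixed number of passes. Is that possible?

The agency faces Max-k-Cover: choose $k$ sets from a family so that their union is large. The Greedy algorithm achieves the ratio $1-1/e$ in $k$ sequential steps. The MrGreedy algorithm of Chierichetti, Kumar, and Tomkins [10] nearly achieves this ratio in $O(\epsilon^{-10}\log^2 n\log\Delta)$ Map-Reduce steps. Here $n$ is the number of elements, and $\Delta$ is the largest number of sets sharing an element. MrGreedy never stores a set: its reducers count and compare the tuples that stream past, using logarithmic memory.

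The familiar lower bounds do not explain its step count. They hide the instance behind an oracle, or they limit who can communicate with whom. MrGreedy reads an explicit instance and regroups it freely. Nor does the usual PRAM argument, a reduction from exact counting, apply directly. An approximation algorithm can make do with approximate counts, and those take constant parallel time.

**Our contributions.** We show that an algorithm that finds an approximate max cover can evaluate Boolean formulas. For any constant ratio, a formula of depth $d$ reduces, in constant depth and with one round of parallel calls, to instances of size $2^{O(d^2\log d)}$ (Theorem 11). This has the following consequences.

- Any constant ratio requires $\Omega(\sqrt{\log N}/(\log\log N)^{3/2})$ steps on a CRCW PRAM with $2^{\mathrm{polylog}\,N}$ processors. The same holds in small-memory Map-Reduce with idempotent reducers, as defined in Section 2.2. No complexity assumption is used. The bound stays $(\log N)^{\Omega(1)}$ for ratios as poor as $2^{-(\log N)^{0.49}}$ (Theorem 13).
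- For constant ratios the hard sets have constant size, and the bound is $\Omega(\log\Delta/(\log\log\Delta)^2)$. For such sets, $O(\log\Delta)$ steps give the ratio $1-1/e-\epsilon$ (Theorem 16). In these two models, the $\log\Delta$ dependence of MrGreedy is therefore necessary up to a factor $(\log\log\Delta)^2$.
- If the reducers can also add, an algorithm with few steps gives shallow threshold circuits for all formulas (Theorem 14). The resulting lower bound is conditional. An unconditional one would separate P from $\mathrm{TC}^0$.

These results concern finding a cover, not estimating its value. They do not apply to machines with $N^{\Omega(1)}$ memory.

The hard instance comes from a random system of triples whose vertices carry several layers of hidden labels. Each layer is a secret sharing of a coin determined by the previous layer. Because of this, the effect of changing one label of a vertex can be absorbed by changing the next label of its neighbors. Moreover, the two neighbors in a triple can divide this work, each knowing only one input of a gate. We use this to plant a whole formula around one triple, without changing the distribution of the instance and without computing any gate.

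**Organization of the paper.** Section 2 defines the problem and the models. Section 3 reviews earlier work. Section 4 gives the reduction, its consequences, and the upper bound. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 The Max-k-Cover problem

An instance consists of a universe $X$ of $n$ elements, sets $S_1,\dots,S_m\subseteq X$, and a budget $k$. Empty sets are allowed. Its *size* is $N=n+m$, and its *degree* is the largest number of sets containing one element. We write OPT for the largest size of a union of $k$ of the sets.

**Definition 1.** A randomized algorithm is an *$\alpha$-approximation* on a class of instances if, on each of them, with probability at least $2/3$ it selects at most $k$ sets that cover at least $\alpha\cdot\mathrm{OPT}$ elements.

### 2.2 The models

All algorithms may be randomized and non-uniform, and they know $n,m,k$. Their resource bounds are worst-case.

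*Circuits and PRAMs.* The input is the incidence matrix, and the output has one bit per set. A *circuit* has NOT gates and unbounded fan-in AND and OR gates. A *threshold circuit* may also have majority gates. Our PRAM is the priority CRCW PRAM of [5], with unrestricted local computation and word size.

*Small-memory Map-Reduce.* The data is a multiset of tuples of $\mathrm{polylog}\,N$ bits each. Initially it consists of the pairs $\langle i;x\rangle$ with $x\in S_i$. A step has two parts.

- The map replaces each tuple by at most $\mathrm{poly}(N)$ tuples, each with a key, a value, and a payload. It can be any function of the tuple, the step number, and a shared random string.
- The reduce combines all values with the same key by an associative and commutative operation $\oplus$. The result is attached to every tuple with that key.

The final tuples name the selected sets. In the *idempotent* model, each step may use any such operation with $y\oplus y=y$. Examples are minimum, maximum, bitwise OR, and the merging of duplicate-insensitive counting sketches. In the *counting* model, a step may alternatively add vectors of integers. The set sizes, degrees, and deletions that MrGreedy needs are sums and maxima of this kind. Unlike [10], we do not require the total volume of data to stay linear.

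The PRAM and the idempotent model can evaluate a polynomial-size circuit in $O(1)$ steps per layer. The counting model can do the same for a threshold circuit.

### 2.3 Two classical facts

**Lemma 2** (approximate counting [1, 22]). *Fix $\eta>0$. For all $M$ and $K\ge1$, there is a constant-depth circuit of size $\mathrm{poly}(M)$ on $M$ bits that outputs 0 if at most $K$ bits are set, and 1 if at least $(1+\eta)K$ bits are set.*

**Lemma 3** (parity [17, 5]). *A circuit of size $P\ge L$ for the parity of $L$ bits has depth $\Omega(\log L/\log\log P)$. The same bound holds for the time of a deterministic PRAM with $P\ge L$ processors.*

A *formula of depth $d$* is a complete binary tree of depth $d$, with a variable at each leaf and an arbitrary two-input Boolean gate at each internal node. The parity of $2^d$ bits is such a formula.

## 3. RELATED WORK

**Parallel algorithms for covering.** MrGreedy builds on the parallel Set-Cover algorithm of Berger, Rompel, and Shor [6]. Blelloch, Peng, and Tangwongsan [7] obtained linear work and polylogarithmic depth. Dhulipala et al. [12] and Bui and Vu [8] give more recent massively parallel algorithms for Set-Cover and Max-k-Cover, respectively. A constant number of rounds suffices when a machine can hold a solution or a large sketch of the instance [19, 4]. That is a different memory regime from ours.

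**Lower bounds.** Balkanski and Singer [3] prove an $\Omega(\log m/\log\log m)$ bound on the adaptivity of submodular maximization with a value oracle. Assadi and Khanna [2] prove round lower bounds for maximum coverage in the coordinator model. These extend to "sketch-and-update" Map-Reduce algorithms, but not to algorithms that freely reshuffle the data.

Kuhn, Moscibroda, and Wattenhofer [18] prove an $\Omega(\sqrt{\log N/\log\log N})$ bound for approximate matching and covering when messages travel only along input edges. For machines with $N^{\Omega(1)}$ memory, their bound has been lifted to $\Omega(\log\log N)$ rounds, for component-stable algorithms and under a connectivity conjecture [16, 11]. Unconditional super-constant bounds for such machines, when polynomially many are available, would separate P from $\mathrm{NC}^1$ [21].

We know of no earlier super-constant PRAM lower bound for constant-factor approximation of Max-k-Cover.

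**Ideas that we borrow.** Hiding useful edges behind successive small classes of high-degree vertices is the idea of [18]. The two-party encoding in Lemma 8 is the private protocol for AND of Feige, Kilian, and Naor [13]. Moitra, Mossel, and Sandon [20] embedded $\mathrm{NC}^1$ computations in a broadcast process on a tree, and our planting is in that spirit. The new ingredient is a distribution of set systems that supports such planting and in which every approximate solution must reveal the planted value. Our reducers follow the unordered aggregation model of Feldman et al. [14].

## 4. THE REDUCTION

Fix a ratio $\alpha\in(0,1]$ and a depth $d\ge2$. Set

$$t=\lceil\log_{3/2}(3/\alpha)\rceil,\qquad r=d+1,\qquad \gamma=\frac1{2t3^t},\qquad p=\frac{\gamma}{192},$$

$$q=\frac{\gamma}{10r},\qquad \delta=\frac{\gamma}{64},\qquad D=\frac{192}{\delta}\Big(\frac9{q^3}\Big)^r,\qquad \nu=4D^{4d+3}.$$

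Then $t\ge3$, $\gamma\le1/162$, and $\log D=\Theta(d(t+\log d))$. Also, $D$ is an integer that exceeds each of $10^6$, $9^r$, and $16/p$.

We first define a random triple system $H$ and a cover instance built from it. We then show that an approximation algorithm distinguishes two kinds of triples of $H$. Finally, we make the kind of one triple equal to the value of a formula.

**The triple system.** Let $V$ be the union of three disjoint sets $V_1,V_2,V_3$ of $\nu$ vertices each. A *triple* has one vertex from each.

Let $\pi$ be the distribution on $\mathbb Z_3$ with $\pi(0)=1-2q$ and $\pi(1)=\pi(2)=q$. We also write $\pi$ for its product distributions. The *type* of a vertex is a vector in $\mathbb Z_3^r$, whose $j$th entry is its *label at level $j$*. The type $\theta$ of a triple consists of its three vertex types, and $\theta_j\in\mathbb Z_3^3$ denotes its three labels at level $j$.

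For $w\in[0,1]$, define a distribution on $\mathbb Z_3^3$ by

$$\mu_w(s,s',s'')=\begin{cases}w/9&\text{if }s+s'+s''=0,\\(1-w)/18&\text{otherwise.}\end{cases}$$

It is affine in $w$ and symmetric in its three arguments. Define

$$w_0(\theta)=\delta,\qquad w_j(\theta)=\frac{q^3\,\mu_{w_{j-1}(\theta)}(\theta_j)}{\pi(\theta_j)}\quad(1\le j\le r).\tag{1}$$

Since $\pi(\theta_j)\ge q^3$, for fixed $\theta_j$ the rule $w_{j-1}\mapsto w_j$ is an affine map from $[0,1]$ into $[0,1/9]$.

**Algorithm 1** The random triple system $H$.

1. Give each vertex an independent type drawn from $\pi$.
2. *Propose* each triple independently with probability $D/\nu^2$.
3. Put each proposed triple in $H$ independently with probability $w_r(\theta)$, where $\theta$ is its type.

A vertex is *clean* if all its labels are 0, and *dirty* otherwise. Let $\theta^+$ be the all-zero type of a triple. A triple of $H$ with this type is *good*. Let $\theta^-$ be obtained from $\theta^+$ by changing the level-1 label of the first vertex to 1.

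A fixed triple has type $\theta$ and belongs to $H$ with probability $\lambda(\theta)/\nu^2$, where $\lambda(\theta)=D\,\pi(\theta)\,w_r(\theta)$.

**Lemma 4.** *We have $\lambda(\theta^+)=192$ and $\lambda(\theta^-)\ge16/p$.*

*Proof.* If $\theta_j=(0,0,0)$, then (1) gives $\pi(\theta_j)w_j=(q^3/9)w_{j-1}$. Hence $\lambda(\theta^+)=D\delta(q^3/9)^r=192$.

For $\theta^-$, the first level instead gives $\pi(\theta_1)w_1=q^3(1-\delta)/18$. Hence $\lambda(\theta^-)=192(1-\delta)/(2\delta)\ge48/\delta=16/p$. □

**Lemma 5.** *With probability at least $0.88$, all of the following hold: (i) at most $6\gamma\nu$ vertices are dirty; (ii) $H$ has $\nu/2$ disjoint good triples; (iii) every vertex is in at most $2D$ triples of $H$.*

*Proof.* The expected number of dirty vertices is at most $3\nu\cdot2qr=0.6\gamma\nu$. So (i) fails with probability at most $0.1$.

Fix types that satisfy (i). Each $V_i$ then has at least $3\nu/4$ clean vertices. Each triple of clean vertices is in $H$ independently, with probability $Dw_r(\theta^+)/\nu^2\ge192/\nu^2$. Consider three sets of $\nu/4$ clean vertices, one in each part. The probability that some such choice spans no triple of $H$ is at most $2^{3\nu}e^{-3\nu}\le0.01$. Outside this event, every maximal family of disjoint good triples has at least $\nu/2$ members.

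The number of proposals at a vertex is binomial with mean $D$. By the Chernoff bound, (iii) fails with probability at most $3\nu e^{-D/3}$. This is below $0.01$, because $4d+3\le2\ln D$ and $D>10^6$. □

**The cover instance.** The instance $I(H)$ has universe $V^t$ and budget $k=(\nu/2)^t$. It has one set for every $t$-tuple $(e_1,\dots,e_t)$ of triples. This set is $e_1\times\dots\times e_t$ if all its *factors* $e_i$ are in $H$, and it is empty otherwise. The types are not part of the instance. Sets have at most $3^t$ elements, and under (iii) the degree is at most $\Delta=(2D)^t$.

Let $\mathcal A$ be an $\alpha$-approximation for instances with these parameters. We extract a list $\mathcal L$ of triples from it as follows.

1. Run $\mathcal A$ on $I(H)$. Apply Lemma 2 to its output with $K=k$ and $\eta=1$. If the result is 1, discard the output. Feasible outputs survive, and fewer than $2k$ tuples remain selected in every case.
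2. Choose $i\in\{1,\dots,t\}$ and vertices $u_j\in V$ for $j\ne i$, uniformly and independently.
3. Let $\mathcal L$ be the set of factors $e_i$ of those selected tuples that satisfy $u_j\in e_j$ for all $j\ne i$.

For an independent, uniformly random triple $e$, define

$$A(\theta)=\Pr[\,e\in\mathcal L\mid e\in H\text{ and }e\text{ has type }\theta\,].$$

**Lemma 6.** *We have $A(\theta^+)\ge p$ and $A(\theta^-)\le p/16$.*

*Proof.* The expected number of triples of type $\theta$ in $H\cap\mathcal L$ is $\nu\lambda(\theta)A(\theta)$.

A selected tuple passes the test in step 3 with probability $\nu^{-(t-1)}$. So $\mathbb E|\mathcal L|\le2k\nu^{-(t-1)}\le\nu$. By Lemma 4, $A(\theta^-)\le1/\lambda(\theta^-)\le p/16$.

With probability at least $0.88\cdot2/3>1/2$, the conclusions of Lemma 5 hold and $\mathcal A$ succeeds. Fix such an outcome. The products of $\nu/2$ disjoint good triples are $k$ disjoint sets, so $\mathrm{OPT}=3^tk$. By the choice of $t$, the algorithm covers at least $\alpha3^tk\ge3\cdot2^tk=3\nu^t$ elements.

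At most $t\cdot6\gamma\nu\cdot(3\nu)^{t-1}=\nu^t$ elements have a dirty coordinate. A set with no good factor contains at most $2^t$ elements whose coordinates are all clean. The selected sets of this kind therefore cover at most $2^tk=\nu^t$ such elements. It follows that at least $\nu^t$ elements $x$ lie in a selected set with a good factor. For each of them, fix the position $i(x)$ of such a factor.

In step 2, the expected number of these $x$ with $i(x)=i$ and $x_j=u_j$ for all $j\ne i$ is at least

$$\frac{\nu^t}{t(3\nu)^{t-1}}=6\gamma\nu .$$

Their coordinates $x_i$ are distinct, and each lies in a good triple of $\mathcal L$. So $\mathcal L$ contains at least $2\gamma\nu$ good triples in expectation. Removing the conditioning gives $192\,\nu A(\theta^+)\ge\gamma\nu$. □

We now turn to the planting. It rests on the following notion.

**Definition 7.** A family $(\sigma_{ab})_{a,b\in\{0,1\}}$ of nonnegative measures on $\mathbb Z_3^2$ is *split* if there are a finite set $\Omega$, a nonnegative measure on $\Omega$, and functions $f,g$, such that each $\sigma_{ab}$ is the image of that measure under $\omega\mapsto(f(a,\omega),g(b,\omega))$.

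Constant families are split. Sums and nonnegative multiples of split families are split. The total mass of a split family does not depend on $(a,b)$.

**Lemma 8.** *For every $s\in\mathbb Z_3$ and every function $w:\{0,1\}^2\to[0,1/4]$, the family $\mu_{w(a,b)}(s,\cdot,\cdot)$ is split.*

*Proof.* Fix $(a^*,b^*)\in\{0,1\}^2$. Choose $y\in\mathbb Z_3$ and $z\in\{1,2\}$ uniformly and independently, and put

$$s'=y+z\cdot[a\ne a^*],\qquad s''=-s-y+z\cdot[b\ne b^*].$$

The label $s'$ is uniform and independent of $z$. The sum $s+s'+s''$ is 0 if $(a,b)=(a^*,b^*)$. Otherwise it is $z$ or $2z$, which is uniform in $\{1,2\}$. So $(s',s'')$ has law $3\mu_1(s,\cdot,\cdot)$ in the first case and $3\mu_0(s,\cdot,\cdot)$ in the second.

Take these four split families with weights $w(a^*,b^*)$. Give the remaining weight, which is nonnegative, to the constant family $3\mu_0(s,\cdot,\cdot)$. Since $\mu_w$ is affine in $w$, the result is $3\mu_{w(a,b)}(s,\cdot,\cdot)$. □

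The next lemma moves a dependence on two bits forward by one level, and divides it between two vertices.

**Lemma 9.** *Let $1\le j<r$, and let $\tau(a,b)$ be a vertex type in which only the level-$j$ label depends on $(a,b)$. Let $\tau',\tau''$ be independent types drawn from $\pi$. Given them, let the bit $\kappa$ equal 1 with probability $w_r(\tau(a,b),\tau',\tau'')$. Then $(\tau',\tau'',\kappa)$ can be generated from $(a,b)$ and a random seed independent of $(a,b)$, so that for each fixed seed:*

- *the level-$(j+1)$ label of $\tau'$ depends only on $a$;*
- *the level-$(j+1)$ label of $\tau''$ depends only on $b$;*
- *the bit $\kappa$ and all other labels are constant.*

*Proof.* Fix a value $\xi$ for $\kappa$ and for all labels of $\tau',\tau''$ outside level $j+1$. Then $w_j$ is a function $w=w(a,b)\in[0,1/9]$. Let $s,s',s''$ be the level-$(j+1)$ labels of $\tau,\tau',\tau''$. The label $s$ does not depend on $(a,b)$.

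The labels above level $j+1$ are fixed. So by (1), $w_r$ is a fixed affine function of $w_{j+1}$ that maps $[0,1]$ into $[0,1]$. (It is the identity if $j+1=r$.) The specified value of $\kappa$ therefore has probability

$$C_1w_{j+1}+C_0(1-w_{j+1}),$$

where $C_0,C_1\in[0,1]$ do not depend on $a,b,s',s''$.

Put $c=q^3/\pi(s)\le q^2$. By (1), $\pi(s')\pi(s'')w_{j+1}=c\,\mu_w(s,s',s'')$. Below we abbreviate $\mu_w(s,\cdot,\cdot)$ to $\mu_w$. Up to a factor that depends only on $\xi$, the joint probability of $\xi$ and $(s',s'')$ is given by the measure

$$C_1c\,\mu_w+C_0(\pi\otimes\pi-c\,\mu_w).$$

Since $\mu_w+\mu_{1/4-w}=\mu_0+\mu_{1/4}$, this equals

$$C_1c\,\mu_w\;+\;C_0c\,\mu_{1/4-w}\;+\;C_0\big(\pi\otimes\pi-c\,\mu_0-c\,\mu_{1/4}\big).$$

The first two terms are split by Lemma 8. The third is constant in $(a,b)$. It is also nonnegative, because $\pi\otimes\pi\ge q^2$ while $c\mu_0+c\mu_{1/4}\le2q^2/9$ pointwise. So the whole family is split.

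In particular, the probability of $\xi$ does not depend on $(a,b)$. The seed draws $\xi$ with that probability, and then draws $\omega$ from the normalized measure of Definition 7. □

Let $F$ be a formula of depth $d$ with input $x$. Algorithm 2 plants $F(x)$ in a triple system. It reads variables at the leaves, but it never needs the value of an internal gate.

**Algorithm 2** The Plant algorithm.

1. Choose a uniformly random *root* triple $e=(v_1,v_2,v_3)$ and put it in $H$. Propose every other triple independently with probability $D/\nu^2$.
2. Mark $v_1,v_2,v_3$ as seen. Give $v_1$ depth 0, and give $v_2,v_3$ no depth. While a vertex $v$ of depth $i<d$ lies in an unexplored proposal, explore that proposal. If either of its other two vertices is already seen, *abort*. Otherwise mark both as seen and give them depth $i+1$.
3. Give $v_2,v_3$ the zero type. Give $v_1$ the type $(1-F(x),0,\dots,0)$, stored as a function of the output gate of $F$, and associate $v_1$ with that gate.
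4. Process the explored proposals in order. Suppose $\{v,v',v''\}$ was explored from $v$, which has depth $i$ and is associated with a gate whose inputs are $a$ and $b$. Apply Lemma 9 with $j=i+1$ and a fresh seed. This gives the types of $v'$ and $v''$, as functions of $a$ and $b$ respectively. Associate $v'$ and $v''$ with the nodes of $F$ that compute $a$ and $b$. Put the proposal in $H$ if $\kappa=1$.
5. Give the unseen vertices independent types from $\pi$. For each unexplored proposal, draw an independent uniform $U\in[0,1]$, and put the proposal in $H$ if $U<w_r(\theta)$, where $\theta$ is its type.

**Lemma 10.** *The random choices of Plant are independent of $x$, and the following hold.*

*(a) Plant aborts with probability at most $p/16$.*

*(b) For fixed non-aborting random choices, the presence of each triple in $H$ depends on at most three variables.*

*(c) Let $\theta=\theta^+$ if $F(x)=1$, and $\theta=\theta^-$ otherwise. Consider a uniform triple $e$ and the output $H$ of Algorithm 1, conditioned on $e$ being in $H$ and having type $\theta$. This pair can be coupled with the pair $(e,H)$ of Plant so that they agree unless Plant aborts.*

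*Proof.* We first record an invariant. Once the seeds are fixed, a vertex of depth $i$ is associated with a node of $F$ at depth $i$. Only its level-$(i+1)$ label depends on $x$, and it does so only through the value of that node. This is true of $v_1$. Step 4 preserves it by Lemma 9, which applies because $i+1\le d<r$ and $w_r$ is symmetric in the three vertices. The sampler used in step 4 is determined by the function $\tau(\cdot,\cdot)$, not by the actual values of $a$ and $b$. So no random choice depends on $x$.

(a) Suppose Plant aborts at a proposal containing $v$ and another seen vertex $u$. Take the explored proposals on the paths from $v_1$ to $v$ and to $u$, followed by the offending proposal. (The second path is empty if $u\in e$.) This is a sequence of $\ell\le2d$ distinct proposals. Each meets the union of $e$ and the earlier ones, and the last meets that union in at least two vertices.

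That union has at most $B=4d+3$ vertices. So each of the first $\ell-1$ triples can be chosen in at most $B\nu^2$ ways, and the last in at most $B^2\nu$ ways. Since $2d<B\le D$, the probability of aborting is at most

$$\sum_{\ell=1}^{2d}(BD)^{\ell-1}\frac{B^2D}{\nu}\le\frac{2d\,B^{2d+1}D^{2d}}{\nu}\le\frac{D^{4d+2}}{\nu}\le\frac1D\le\frac p{16}.$$

(b) The root is always present, and other unproposed triples never are. The presence of an explored proposal is constant by Lemma 9. An unexplored proposal has no vertex of depth less than $d$. So each of its three vertices either has a constant type or is associated with a leaf of $F$.

(c) In Algorithm 1, the conditioning affects only the types of $v_1,v_2,v_3$ and the coins of $e$. We may therefore use the same root and the same remaining proposals in both processes. Fix them, and suppose that step 2 does not abort.

In Algorithm 1, all other types are then independent with law $\pi$. Given the types, the proposals are kept independently with probabilities $w_r$. Reveal these variables in the order of exploration. Each explored proposal brings two fresh vertices. Given the past, their types and the proposal's coin have exactly the law in Lemma 9, which is the law used in step 4. The remaining types and coins have the conditional law used in step 5. □

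Lemmas 6 and 10 together give the reduction.

**Theorem 11.** *Let $\alpha\in(0,1]$, $d\ge2$, and $t=\lceil\log_{3/2}(3/\alpha)\rceil$. There are $n,m,k,\Delta$ with*

$$\log(n+m)=\Theta\big(td^2(t+\log d)\big),\qquad\log\Delta=\Theta\big(td(t+\log d)\big),$$

*for which the following holds. Let $\mathcal A$ be an $\alpha$-approximation on instances with $n$ elements, $m$ sets of size at most $3^t$, degree at most $\Delta$, and budget $k$. Then every formula of depth $d$ is computed, correctly on all inputs, by a deterministic procedure of this form:*

1. *Form $\mathrm{poly}(n+m)$ instances, in which each set depends on at most $3t$ variables.*
2. *Run $\mathcal A$ on all of them in parallel, with fixed random bits.*
3. *Apply a constant-depth circuit of size $\mathrm{poly}(n+m)$ to the outputs.*

*Proof.* Take $n=(3\nu)^t$ and $m=\nu^{3t}$, with $k$ and $\Delta$ as above. A *trial* runs Plant, builds $I(H)$, and extracts $\mathcal L$. It accepts if Plant did not abort and the root is in $\mathcal L$. By Lemmas 6 and 10, it accepts with probability at least $15p/16$ if $F(x)=1$, and with probability at most $p/16$ if $F(x)=0$.

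Run $T=\lceil C2^d/p\rceil$ independent trials, for a large absolute constant $C$. By the Chernoff bound, except with probability less than $2^{-2^d}$, at least $pT/2$ trials accept when $F(x)=1$, and at most $pT/4$ accept when $F(x)=0$. There are at most $2^{2^d}$ inputs. So one choice of all the randomness works for every input. Fix that choice.

By Lemma 10(b), each set now depends on at most $3t$ variables. In each trial that does not abort, the root, the index $i$, and the vertices $u_j$ are fixed. Its outcome is therefore an OR of output bits of $\mathcal A$, combined with one approximate count. A final application of Lemma 2 separates $pT/4$ accepting trials from $pT/2$. □

### 4.1 Consequences for PRAMs and Map-Reduce

**Lemma 12.** *With its random string fixed, an algorithm with $\rho\le\log N$ steps in the idempotent model is computed by a circuit of depth $O(\rho+1)$ and size $2^{\mathrm{polylog}\,N}$. The same holds for the counting model with a threshold circuit.*

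*Proof.* Reserve one slot, possibly blank, for each tuple that might be produced. There are $N^{O(\rho+1)}$ slots. Each bit produced by a map is a function of $\mathrm{polylog}\,N$ bits, so it has a DNF of the allowed size. The same is true of the test that two slots have equal keys.

For an idempotent operation, write $y\preceq z$ if $y\oplus z=z$. This is a partial order, and combining a group of values gives their least upper bound. For each slot and each candidate $z$, an AND over the slots with the same key tests whether $z$ is an upper bound. Two more layers pick out the upper bound that lies below all the others.

Iterated addition has constant-depth threshold circuits of polynomial size [9], which handles the counting model. Finally, each output bit is an OR over the last slots. □

**Theorem 13.** *Suppose an $\alpha$-approximation for Max-k-Cover on instances of size $N$ takes $\rho$ steps, either on a CRCW PRAM with $2^{\mathrm{polylog}\,N}$ processors or in idempotent small-memory Map-Reduce.*

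*(a) If $\alpha$ is a constant, then*

$$\rho=\Omega\!\left(\frac{\sqrt{\log N}}{(\log\log N)^{3/2}}\right).$$

*This holds even if the algorithm need only work for sets of size $O_\alpha(1)$ and degree at most a certain $\Delta=2^{\Theta(\sqrt{\log N\log\log N})}$. For this $\Delta$, the bound is $\Omega(\log\Delta/(\log\log\Delta)^2)$.*

*(b) If $\alpha\ge2^{-(\log N)^\beta}$ for a constant $0<\beta<1/2$, then $\rho=\Omega\big((\log N)^{1/2-\beta}/\log\log N\big)$.*

*Proof.* We may assume $\rho\le\log N$. Take the largest $d$ for which the instances of Theorem 11 have size at most $N$, and pad them with empty sets. In case (a), $t$ is constant, $d=\Theta(\sqrt{\log N/\log\log N})$, and $\log\Delta=\Theta(d\log d)$. In case (b), $t=O((\log N)^\beta)$ and $d=\Omega((\log N)^{1/2-\beta})$.

Apply Theorem 11 to the parity of $2^d$ bits. Its first stage consists of DNFs with at most $2^{3t}\le N$ terms. Using Lemma 12 in the Map-Reduce case, we obtain a deterministic PRAM or a circuit for parity. It has time or depth $O(\rho+1)$, and $2^{\mathrm{polylog}\,N}$ processors or gates. Lemma 3 gives $\rho+1=\Omega(d/\log\log N)$. □

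For example, when $\alpha=0.6$, the hard sets have at most 81 elements.

Exact sums compute parity in one step, so the counting model needs a harder formula. Threshold circuits of size $2^{\mathrm{poly}(d)}$ can evaluate a formula of depth $d$ in depth $O(d/\log d)$, by tabulating small subformulas. We call the assertion that one cannot do much better the *formula hypothesis*:

> For all constants $c,\eta>0$ and all large $d$, some formula of depth $d$ has no threshold circuit of size $2^{d^c}$ and depth $d^{1-\eta}$.

This is an unproved quantitative strengthening of $\mathrm{TC}^0\ne\mathrm{NC}^1$.

**Theorem 14.** *Fix a constant $\alpha>0$. Suppose an $\alpha$-approximation on instances of size $N$ takes $\rho(N)$ steps in the counting model. Then, for some $d=\Theta(\sqrt{\log N/\log\log N})$, every formula of depth at most $d$ has a threshold circuit of depth $O(\rho(N)+1)$ and size $2^{\mathrm{poly}(d)}$. In particular:*

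*(a) If $\rho=O(1)$, then $\mathrm{NC}^1$ has constant-depth threshold circuits of quasi-polynomial size.*

*(b) Under the formula hypothesis, $\rho(N)\ge(\log N)^{1/2-o(1)}$.*

*Proof.* Choose $d$ as in Theorem 13(a). If $\rho>\log N$, the formula itself gives the required circuit. Otherwise, combine Theorem 11 with Lemma 12, noting that $\log N=\mathrm{poly}(d)$.

For (a), a function in $\mathrm{NC}^1$ on $L$ bits has a formula of depth $O(\log L)$. For (b), the hypothesis gives $\rho+1=\Omega(d^{1-\eta})$ for every $\eta>0$. □

Some assumption is to be expected here. If $\mathrm P$ were contained in non-uniform $\mathrm{TC}^0$, then Greedy itself would run in a constant number of counting steps.

### 4.2 A nearly matching upper bound

For sets of bounded size, the dependence on $\Delta$ in Theorem 13 is close to optimal. This follows from a known algorithm for independent sets, in which a vertex learns only whether some neighbor has signaled.

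**Lemma 15** (Ghaffari [15]). *Let $G$ have maximum degree at most $\Gamma\ge2$, and let $0<\zeta<1$. A randomized algorithm computes an independent set in $O(\log(\Gamma/\zeta))$ rounds, such that each vertex, with probability at least $1-\zeta$, is in the set or has a neighbor in it. A vertex stores only its status and a signaling probability, which is halved or doubled. In each round it receives only the OR of its neighbors' signals.*

**Theorem 16.** *Fix constants $s$ and $\epsilon>0$. On instances with sets of size at most $s$ and degree at most $\Delta\ge2$, Max-k-Cover has a $(1-1/e-\epsilon)$-approximation by randomized circuits of polynomial size and depth $O(\log\Delta)$. Hence $O(\log\Delta)$ steps suffice in each model of Section 2.2.*

*Proof.* Run phases $h=s,s-1,\dots,1$. In phase $h$, form a graph on the undiscarded sets that have exactly $h$ uncovered elements. Two sets are adjacent if they share an uncovered element, so the degree is at most $s\Delta$. Apply Lemma 15 with $\zeta=\epsilon/(6s)$. Append the independent set to a list, in index order. Discard the vertices that are neither in the independent set nor adjacent to it. Each round has constant depth.

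After phase $h$, no undiscarded set has $h$ or more uncovered elements. Each set appended in that phase adds exactly $h$ elements. So the list is a run of Greedy on the sets that are never discarded.

Each set is discarded with probability at most $\epsilon/6$. Charge each element covered by a fixed optimal solution to one of its sets. By Markov's inequality, with probability at least $2/3$ the optimum of the undiscarded sets is at least $(1-\epsilon/2)\mathrm{OPT}$.

It remains to cut the list. Let $K=\lceil(1-\epsilon/2)k\rceil$, so that $k+1\ge(1+\epsilon/2)K$. Apply Lemma 2, with $\eta=\epsilon/2$, to every prefix in parallel. Output the longest prefix on which the result is 0. It has at most $k$ sets, and it either has at least $K$ sets or is the whole list. The gains of Greedy are non-increasing, so the output covers at least $(1-1/e)(1-\epsilon/2)^2\,\mathrm{OPT}\ge(1-1/e-\epsilon)\mathrm{OPT}$ elements. □

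### 4.3 Discussions

The proof also applies to approximating three-dimensional matching. Run the algorithm on $H$ itself. Let $\mathcal L$ be its output if the returned triples are disjoint, and empty otherwise. Then $|\mathcal L|\le\nu$. On a successful run satisfying Lemma 5, $\mathcal L$ has at least $\alpha\nu/2-6\gamma\nu\ge2\gamma\nu$ good triples. These are the two estimates behind Lemma 6, and the rest of the argument is unchanged.

The restrictions on reducers matter. Our formulas have $N^{o(1)}$ leaves, so one machine with $N^{\Omega(1)}$ memory can evaluate them. A reducer with logarithmic memory can also do so if it receives the leaves in sorted order. The reduction gives no lower bound in either setting.

## 5. CONCLUSIONS

Finding even a poor approximate max cover is as hard as evaluating a formula of depth about $\sqrt{\log N}$. On CRCW PRAMs and in idempotent small-memory Map-Reduce, constant-factor approximation therefore needs $(\log N)^{\Omega(1)}$ steps. For sets of sufficiently large constant size, the dependence on the degree is $\log\Delta$, up to a factor $(\log\log\Delta)^2$. With exact sums, a polylogarithmic lower bound holds under the formula hypothesis.

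The square root arises because the planted tree has depth $d$ and degree $2^{\Theta(d\log d)}$, and it must fit inside the instance. We leave open whether nearly $\log N$ steps are necessary, and whether estimating the optimal coverage is as hard as finding a cover.
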